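# Near-Optimal Derivative-Free Optimization of Convex Functions for Every Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce QUARS, an accelerated random search for minimizing a smooth convex function of $n$ variables from values with i.i.d. additive noise. QUARS builds finite differences from order statistics and has no noise floor. For every log-concave noise law, we bound its cost in terms of the Hellinger distance between the law and its translates. We also prove a lower bound for all methods that, in high dimension, matches this cost up to a factor $\log^5 n$. In that regime and up to logarithms, the results show that (1) uniform noise requires $n^{3/2}\sigma LR^2/\epsilon^2$ evaluations, compared with $n^2\sigma^2LR^2/\epsilon^3$ for Gaussian noise; (2) every exponent of $1/\epsilon$ between 2 and 3 is optimal for some law; and (3) the largest noise level compatible with the budget of Chen and Wild's STARS is $\epsilon/\sqrt n$, whereas its analysis allows $\epsilon/n$.

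## 1 Introduction

We introduce QUARS, short for QUantile-based Accelerated Random Search, a derivative-free method for the problem
$$\min_{x\in\mathbb R^n}f(x).$$
Here $f$ is convex with an $L$-Lipschitz gradient, and a minimizer lies within distance $R$ of the starting point. Each evaluation returns $f(x)+\xi$, where $\xi$ is fresh noise of variance $\sigma^2$. For a target accuracy $\epsilon\le LR^2$, we write
$$\kappa=LR^2/\epsilon,\qquad \tau=\epsilon/\sqrt n.$$

Chen and Wild [4, Theorem 4.5] proved that the average expected error of their method STARS after $N$ iterations is at most
$$\frac{4L(n+4)R^2}{N+1}+\frac{3\sqrt2}{5}\sigma(n+4).$$
This gives accuracy $\epsilon$ in $O(n\kappa)$ evaluations, but only when $\sigma\lesssim\epsilon/n$.

Several methods avoid this floor. Finite differences with smaller steps have leading cost $n^2\kappa\sigma^2/\epsilon^2$ [2, 7]. For noise of unit size, Fokkema et al. [6] obtain $\tilde O(n^3/\epsilon^2)$, and Obozov et al. [9] obtain $\tilde O(n^{2+1/\sqrt2}/\epsilon^2)$. Building on Rajaraman and Han [10], Loginov et al. [7] and Obozov et al. [9] prove lower bounds of order $n^2\epsilon^{-2}\min\{\kappa,\sqrt n\}$. These lower bounds concern Gaussian or worst-case noise of unit size. They do not determine the cost for a given law, such as the uniform noise in the experiments of [4].

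In this paper we determine that cost in high dimension. For a log-concave noise density $p$, let
$$h(t)=1-\int\sqrt{p(s)p(s-t)}\,ds,\qquad H(t)=h(t)\max\{1,t/\sigma\}.$$
We show that the minimax number of evaluations $N^*$ satisfies
$$\frac{c}{\log^5n}\cdot\frac{n\kappa}{H(\tau)}\ \le\ N^*\ \le\ C\left(n\sqrt\kappa+\frac{n\kappa}{H(\tau)}\right),\tag{1.1}$$
with constants that do not depend on the law. The upper bound holds for all parameter values. The lower bound holds for $C\le\kappa\le n^{1/3}$ and $\epsilon\ge e^{-n/4}\sigma$. The term $n\sqrt\kappa$ is dominated whenever $\sigma\ge\epsilon/\sqrt{n\kappa}$. For uniform noise with $\sigma\ge\tau$, the upper bound improves the finite-difference bound by the factor $\sigma\sqrt n/\epsilon$. Under the assumptions of [4] alone, QUARS retains the finite-difference bound.

The algorithm draws on location estimation. Compton and Valiant [5] attain Hellinger rates adaptively, up to logarithms, and Wang and Gao [14] attain them for symmetric log-concave laws by using dyadic quantiles. We need a two-sample, mean-square version without symmetry. Our acceleration scheme follows [8, 12], and the use of a Poincaré inequality to bound the variance follows [1].

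The main contribution is the lower bound, and in particular its factor $\kappa$, which fixes the exponent of $\epsilon$. From [10] we take the ideas of hiding a flat subspace and of tracking posterior Fisher information. Uniform noise, however, has infinite Fisher information, and it makes very precise differences comparatively cheap. We therefore add random ripples to the objective at every length scale, and prove that they mask the useful slope however a method distributes its precision.

Section 2 collects preliminaries, and Section 3 states the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 gives examples and describes what remains open.

## 2 Randomized Optimization Preliminaries

### 2.1 Notation

The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive universal constants that may change from line to line. Let $\mathcal F(L,R)$ be the class of convex functions on $\mathbb R^n$ with an $L$-Lipschitz gradient and a minimizer $x^*$ satisfying $|x^*|\le R$. Write $f^*=f(x^*)$.

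We define $N^*$ as the least $N$ for which some randomized method, using at most $N$ evaluations, returns $\hat x$ with $\mathbb P(f(\hat x)-f^*\le\epsilon)\ge3/4$ for every $f\in\mathcal F(L,R)$. The method may know the noise law and may evaluate anywhere in $\mathbb R^n$.

### 2.2 Gaussian Smoothing

Let $f_\mu(x)=\mathbb Ef(x+\mu u)$ with $u\sim\mathcal N(0,I_n)$.

**Lemma 2.1** ([8]). If $f\in\mathcal F(L,R)$, then $f_\mu$ is convex with an $L$-Lipschitz gradient, $f\le f_\mu\le f+Ln\mu^2/2$, and
$$\nabla f_\mu(x)=\mathbb E\left[\frac{f(x+\mu u)-f(x-\mu u)}{2\mu}u\right].$$

### 2.3 Log-Concave Noise

Let $\xi$ have a log-concave density $p$ and distribution function $F$. Parts (a)–(c) of the next lemma are standard (see [3]). Part (d) is due to Székely and Móri [11].

**Lemma 2.2.**

(a) The function $I(u)=p(F^{-1}(u))$ is positive and concave on $(0,1)$.

(b) A log-concave variable of variance $\nu$ has density at most $\nu^{-1/2}$ and eighth central moment at most $C\nu^4$.

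(c) Order statistics of a sample from $p$ are log-concave, as are sums and differences of independent log-concave variables.

(d) In a sample of size $M$, the order statistics of ranks $i<k$ have correlation at most $\sqrt{i(M+1-k)/(k(M+1-i))}$.

Define
$$\ell=\log\frac F{1-F},\qquad\lambda=\ell'=\frac p{F(1-F)},\qquad\bar\lambda=\lambda\circ\ell^{-1},\qquad g(t)=\mathbb E\min\{1,t^2\lambda(\xi)^2\}.$$
The variable $\ell(\xi)$ is standard logistic. By (a), $I(u)/u$ is nonincreasing and $I(u)/(1-u)$ is nondecreasing. It follows that
$$\bar\lambda(a)\le e^{|a-b|}\bar\lambda(b)\qquad\text{for all }a,b\in\mathbb R.\tag{2.1}$$

We call $p$ *smooth* if $p=e^{-V}$ with $V$ finite and smooth on $\mathbb R$. Convolution with a Gaussian makes any $p$ smooth and does not increase $H$. As the Gaussian variance tends to zero, the densities converge in $L^1$ and pointwise inside the support, so $h(t)$ and $g(t)$ converge.

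The next lemma attaches to $\xi$ a label $\omega$, given which the noise is regular at the scale $1/\bar\lambda(\omega)$.

**Lemma 2.3.** Let $p$ be smooth, and let $\omega=\ell(\xi)+Z$ with $Z$ an independent standard normal. Given $\omega$, the density of $\xi$ is proportional to $e^{-V_\omega}$, where $V_\omega=V+(\omega-\ell)^2/2$. Moreover,
$$\mathbb E[V_\omega'(\xi)\mid\omega]=0,\qquad\mathbb E[V_\omega'(\xi)^2+V_\omega''(\xi)_+\mid\omega]\le C\bar\lambda(\omega)^2.$$

*Proof.* Concavity of $I$ gives $|V'|=|I'(F)|\le\lambda$, and (2.1) gives $|\lambda'|\le\lambda^2$. Hence, at $\xi$,
$$|V_\omega'|\le(1+|Z|)\lambda,\qquad V_\omega''=V''+\lambda^2-Z\lambda'\ge-|Z|\lambda^2,\qquad\lambda\le e^{|Z|}\bar\lambda(\omega).$$
The logarithm of the logistic density is 1-Lipschitz, so the conditional density of $Z$ is at most $Ce^{|z|-z^2/2}$. The conditional means of $(V_\omega')^2$ and $(V_\omega'')_-$ are thus at most $C\bar\lambda(\omega)^2$.

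Both $e^{-V_\omega}$ and $V_\omega'e^{-V_\omega}$ are integrable, so they vanish along sequences tending to $\pm\infty$. Integrating by parts gives, conditionally on $\omega$, $\mathbb EV_\omega'=0$ and $\mathbb E(V_\omega'')_+=\mathbb E(V_\omega')^2+\mathbb E(V_\omega'')_-$. ∎

## 3 The QUARS Algorithm

A *difference rule* evaluates the objective at two points $x,x'$ and returns $f(x)-f(x')+\rho$, where the error $\rho$ is symmetric and is a function of fresh noise only. We use two such rules.

The *mean rule* of size $M$ subtracts the averages of $M$ evaluations at each point. It has $\mathbb E\rho^2=2\sigma^2/M$.

The *order rule* of size $M=2^b-1$, with $b\ge3$, uses $20M$ evaluations and the ranks
$$\mathcal K=\{2^i,\ 2^b-2^i:\ 2\le i\le b-1\}.$$
It first takes nine pairs of batches of size $M$ at $x'$. For $k\in\mathcal K$, let $\hat\nu_k$ be the sum, over these pairs, of the squared difference of the $k$th order statistics. It then takes a new batch $Y$ at $x$ and a new batch $Y'$ at $x'$, and returns
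$$\sum_{k\in\mathcal K}w_k(Y_{(k)}-Y'_{(k)}),\qquad w_k=\frac{1/\hat\nu_k}{\sum_{i\in\mathcal K}1/\hat\nu_i}.$$
If some $\hat\nu_k$ vanishes, it uses equal weights. Exchanging the noise in the last two batches shows that the error is symmetric.

**Algorithm 1 (QUARS).**

1. Choose an iteration limit $K$, a precision $\delta$, and a difference rule. Set $x_0=z_0=0$ and
$$\mu^2=\frac{\delta}{L\sqrt n},\qquad D^2=25n^{3/2}L\delta,\qquad\gamma=\min\left\{\frac1{128n^2L},\frac R{DK^{3/2}}\right\}.$$
2. For $k=0,\dots,K-1$:
   - Set $y_k=(kx_k+2z_k)/(k+2)$ and draw $u_k\sim\mathcal N(0,I_n)$.
   - Apply the rule to $y_k+\mu u_k$ and $y_k-\mu u_k$. Multiply the result by $u_k/(2\mu)$ to obtain $s_k$.
   - Set $x_{k+1}=y_k-16n\gamma s_k$ and $z_{k+1}=z_k-\gamma(k+1)s_k$.
3. Return $x_K$.

## 4 Additive Noise

The following assumptions are those of the additive model in [4]. Log-concavity is assumed only where stated.

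**Assumption 4.1** (about $f$). $f\in\mathcal F(L,R)$.

**Assumption 4.2** (about the noise). The noise variables are i.i.d. with mean zero and variance $0<\sigma^2<\infty$.

### 4.1 Noise and Finite Differences

**Theorem 4.3.** For log-concave noise, the order rule satisfies $\mathbb E\rho^2\le\delta^2$ whenever $M\ge C/g(\delta)$. Moreover, for all $t>0$,
$$cg(t)\le h(t)\le Cg(t),\qquad c\min\{1,t^2/\sigma^2\}\le H(t)\le t/\sigma.\tag{4.1}$$

*Proof.* For $k\in\mathcal K$, put $k'=2^b-k$, $\ell_k=\log(k/k')$, and $\nu_k=\operatorname{Var}\xi_{(k)}$. The variable $Q=\exp(\ell(\xi_{(k)})-\ell_k)$ is a ratio of independent gamma variables with mean one and shapes $k,k'\ge4$. Thus
$$\mathbb EQ=\frac{k'}{k'-1},\qquad\mathbb EQ^2=\frac{(k+1)k'^2}{k(k'-1)(k'-2)},$$
and the same formulas hold for $1/Q$ with $k,k'$ exchanged. By (2.1),
$$|\xi_{(k)}-\ell^{-1}(\ell_k)|\le\frac{\max\{Q,1/Q\}-1}{\bar\lambda(\ell_k)},\qquad\text{so}\qquad\nu_k\le\frac C{\min\{k,k'\}\bar\lambda(\ell_k)^2}.$$

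Consecutive points $\ell_k$ are between $\log2$ and $\log3$ apart. The logistic law has mass $8\cdot2^{-b}$ outside their range, and density at most $3\min\{k,k'\}2^{-b}$ within $\log 3$ of $\ell_k$. With $\mathcal I=\sum_k1/\nu_k$, we obtain
$$2^bg(t)\le8+Ct^2\mathcal I.\tag{4.2}$$

Lemma 2.2(d) bounds the correlations by $e^{-|\ell_i-\ell_k|/2}$. The weights are independent of the last two batches, so $\mathbb E\rho^2\le C\,\mathbb E\sum_kw_k^2\nu_k$.

Let $\zeta_k=\nu_k/\hat\nu_k$. Lemma 2.2(b,c) gives $\mathbb P(\zeta_k\ge s)\le Cs^{-9/2}$ and $\mathbb E\zeta_k^{-4}\le C$. In particular, $\mathbb E\zeta_k^4\le C$. With the probability weights $\pi_k=1/(\nu_k\mathcal I)$, Jensen's inequality gives
$$\mathcal I\sum_kw_k^2\nu_k=\frac{\sum\pi_k\zeta_k^2}{(\sum\pi_k\zeta_k)^2}\le\Big(\sum\pi_k\zeta_k^2\Big)\Big(\sum\pi_k\zeta_k^{-2}\Big).$$
By Cauchy–Schwarz, $\mathbb E\rho^2\le C/\mathcal I$. By (4.2), this is at most $Ct^2$ when $2^bg(t)\ge9$. The first claim follows because $g(\delta/A)\ge g(\delta)/A^2$ for $A\ge1$.

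A rule of size $M$ with $\mathbb E\rho^2\le t^2/16$ distinguishes a shift of $0$ from a shift of $t$ in $M$ observations, with both error probabilities at most $1/4$. The total variation distance between the two samples is therefore at least $1/2$, while its square is at most $2Mh(t)$. Thus $h(t)\ge1/(8M)$. Applying this to the two rules proves both lower bounds in (4.1).

For a density with Fisher information $\mathcal J$, the quantity $h(t)$ is at most $t^2\mathcal J/8$. For smooth $p$, joint convexity of the squared Hellinger distance and Lemma 2.3 therefore give
$$h(t)\le C\,\mathbb E\min\{1,t^2\bar\lambda(\omega)^2\}\le C\,\mathbb E[e^{2|Z|}]\,g(t).$$
Approximation covers general $p$. Finally, bounding $h$ by total variation gives $h(t)\le t\sup p\le t/\sigma$. Since $h\le1$, this yields $H(t)\le t/\sigma$. ∎

### 4.2 Convergence Rate Analysis

**Lemma 4.4.** If $\mathbb E\rho^2\le\delta^2$, then, conditionally on the earlier iterations,
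$$\mathbb Es_k=\nabla f_\mu(y_k),\qquad\mathbb E|s_k|^2\le8n|\nabla f_\mu(y_k)|^2+D^2.$$

*Proof.* The mean follows from Lemma 2.1. Let $\Delta(u)=(f(y_k+\mu u)-f(y_k-\mu u))/(2\mu)$. Lipschitz continuity of $\nabla f$ gives
$$|\nabla\Delta(u)-\nabla f_\mu(y_k)|^2\le L^2\mu^2(|u|^2+n).$$
Both $\Delta(u)|u|$ and $\Delta(u)$ are odd. Applying the Gaussian Poincaré inequality to each in turn, we get
$$\mathbb E[\Delta^2|u|^2]\le2\mathbb E[(|u|^2+1)|\nabla\Delta|^2]\le4(n+1)|\nabla f_\mu(y_k)|^2+8n(n+2)L^2\mu^2.$$
The error $\rho$ adds at most $n\delta^2/(4\mu^2)$. Substituting the value of $\mu$ completes the proof. ∎

**Theorem 4.5.** Let Assumptions 4.1 and 4.2 hold. With any difference rule satisfying $\mathbb E\rho^2\le\delta^2$, Algorithm 1 has
$$\mathbb Ef(x_K)-f^*\le\frac{128n^2LR^2}{K^2}+13\sqrt{\frac{n^{3/2}LR^2\delta}K}+\frac{\sqrt n\,\delta}2.\tag{4.3}$$
Consequently, expected error $\epsilon$ is reached with at most
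$$C\left(n\sqrt\kappa+n\kappa\Big(\frac\sigma\tau+\frac{\sigma^2}{\tau^2}\Big)\right)$$
evaluations. For log-concave noise, $C(n\sqrt\kappa+n\kappa/H(\tau))$ evaluations suffice.

*Proof.* Let $a_k=\gamma(k+1)$, $A_k=\gamma k(k+1)/2$, $\bar\gamma=16n\gamma$, and $d_k=\nabla f_\mu(y_k)$. Since $8nL\bar\gamma\le1$, Lemma 4.4 gives, conditionally on the past,
$$\mathbb Ef_\mu(x_{k+1})\le f_\mu(y_k)-\tfrac12\bar\gamma|d_k|^2+\tfrac12L\bar\gamma^2D^2,$$
$$\mathbb E|z_{k+1}-x^*|^2\le|z_k-x^*|^2-2a_k\langle d_k,z_k-x^*\rangle+a_k^2(8n|d_k|^2+D^2).$$
Because $A_{k+1}y_k=A_kx_k+a_kz_k$, convexity gives
$$A_{k+1}f_\mu(y_k)\le A_kf_\mu(x_k)+a_kf_\mu(x^*)+a_k\langle d_k,z_k-x^*\rangle.$$
We also have $8na_k^2\le\bar\gamma A_{k+1}$ and $L\bar\gamma^2A_{k+1}\le2a_k^2$. Hence the expectation of
$$A_k(f_\mu(x_k)-f_\mu(x^*))+\tfrac12|z_k-x^*|^2$$
increases by at most $\frac32a_k^2D^2$ in iteration $k$. Summing,
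$$\mathbb Ef_\mu(x_K)-f_\mu(x^*)\le\frac{R^2}{\gamma K^2}+\frac32\gamma D^2K.$$
The choice of $\gamma$ and Lemma 2.1 yield (4.3).

Take $\delta=\min\{\tau,\sqrt2\sigma\}$ and $K=\lceil C(n\sqrt\kappa+n\kappa\delta/\tau)\rceil$. If $\sqrt2\sigma\le\tau$, use the mean rule with $M=1$, and recall that $\sigma/\tau\le1/H(\tau)$ for log-concave noise. Otherwise use the mean rule with $M=\lceil2\sigma^2/\tau^2\rceil$, or the order rule with $M\le C/H(\tau)$ supplied by Theorem 4.3. ∎

Running with target $\epsilon/4$ and applying Markov's inequality gives the upper bound in (1.1). Beyond $\sigma$, only the choice of rule and batch size depends on the law, and only when $\sqrt2\sigma>\tau$. This choice can be learned.

**Theorem 4.6.** Let Assumptions 4.1 and 4.2 hold with $\sqrt2\sigma>\tau$. A version of QUARS that knows only $L,R,\epsilon$ reaches accuracy $\epsilon$ with probability at least $0.85$. Its expected number of evaluations is at most
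$$CM^*\big(n\kappa+\sqrt{n\kappa}\log\log M^*\big).$$
Here $7\le M^*\le C\sigma^2/\tau^2$ always, and $M^*\le C/H(\tau)$ for log-concave noise.

*Proof.* Take $\delta=\tau/10$ and $K=\lceil Cn\kappa\rceil$, so that (4.3) is at most $\epsilon/10$. Put $\Omega=5\delta^2\sqrt K$. For $b=3,4,\dots$, run both rules of size $2^b-1$ at $x=x'=0$, each $\lceil C\sqrt K\log b\rceil$ times. The outputs are samples of $\rho$. Accept the first rule whose sample average of $\min\{\rho^2,\Omega\}$ is at most $\delta^2/4$.

By Chernoff's bound, a rule with $\mathbb E\min\{\rho^2,\Omega\}>\delta^2/2$ passes a test of $r$ runs with probability at most $\exp(-r/(80\sqrt K))$. For large $C$, these probabilities sum to at most $0.01$. Suppose that no such rule is accepted.

Run Algorithm 1 with the median of three applications of the accepted rule. Its error $\tilde\rho$ is symmetric. At least two of the three errors have magnitude at least $|\tilde\rho|$, so
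$$\mathbb E\min\{\tilde\rho^2,\Omega\}\le\delta^2,\qquad\mathbb P(\tilde\rho^2>\Omega)\le3\big(\delta^2/(2\Omega)\big)^2=0.03/K.$$
Except with probability $0.03$, the run therefore coincides with one whose errors are $\tilde\rho\mathbf 1\{\tilde\rho^2\le\Omega\}$. By (4.3), that run fails with probability at most $0.1$.

Let $M^*$ be the first size from which on one of the rules has $\mathbb E\rho^2\le\delta^2/16$. The variance of the mean rule and Theorem 4.3 give the stated bounds on $M^*$. Each level from there on produces an acceptance with probability at least $3/4$. Summing the resulting geometric series bounds the expected cost. ∎

## 5 Lower Bound for Additive Noise

We construct a random objective whose minimizer encodes a Gaussian vector $v$. We then show that the posterior variance of $v$ stays close to its prior variance. Throughout, $n$ exceeds a large universal constant and $1\le m\le n^{1/6}$.

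### 5.1 Random Test Functions

Put $d=\lfloor n/2\rfloor$, $J=\lceil\log_2n\rceil$, $r_j=2^{-j}$, and $\beta=(J+1)^{-3/2}$. Let $k_{j,y}$ be the square root of the $\mathcal N(y,r_j^2I_d)$ density, and let $\mathcal H$ be the space of Hilbert–Schmidt operators on $L^2(\mathbb R^d)$.

Draw independently a standard Gaussian matrix $\Gamma\in\mathbb R^{d\times n}$, a vector $v\sim\mathcal N(0,I_n)$, and standard (isonormal) Gaussian processes $\Theta_0,\dots,\Theta_J$ on $\mathcal H$. Write $B=\Gamma/\sqrt n$ and $\Theta=(v,\Theta_0,\dots,\Theta_J)$, and let $\Pi$ be the orthogonal projection onto $\ker B$. The field
$$G_j(y)=\langle\Theta_j,k_{j,y}\otimes k_{j,y}\rangle$$
has covariance $\exp(-|y-y'|^2/(4r_j^2))$, and we take its smooth version. For $y\in\mathbb R^d$ and $x\in\mathbb R^n$, define
$$q=|y|^2+\frac{|x|^2}{m^2},\qquad a=\sqrt{1+q},\qquad b=4\sqrt{1+|x|^2}-8m,$$
$$\Xi=\frac1{\sqrt n}\Big(\frac{\langle v,x\rangle}m+\beta\sum_{j=0}^Jr_j^2G_j(y)\Big).$$

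Fix a smooth convex $\psi$ with $\psi(s)=\max\{s,0\}$ for $|s|\ge1$. Fix a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For a small constant $\theta>0$, set
$$\Phi(y,x)=\begin{cases}b+\psi(a-b)+\theta\chi(q)\Xi,&|x|\le9m,\\ b,&|x|>9m,\end{cases}\qquad f(x)=\Phi(Bx,x).$$

**Lemma 5.1.** There are universal constants $\theta,\epsilon_0,L_0>0$ with the following properties.

(a) On an event $\mathcal G_1$ that depends only on $\Theta$ and has probability at least $0.999$, we have $|\nabla_y\Phi|\,|x|\le Cm$ everywhere.

(b) With probability at least $0.998$, $f\in\mathcal F(L_0,m)$, and every $\hat x$ with $f(\hat x)-f^*\le\epsilon_0$ satisfies $\Pi\hat x\neq0$ and
$$\langle-\Pi\hat x/|\Pi\hat x|,v\rangle\ge0.99|\Pi v|.$$

*Proof.* For $i\le2$, consider the process $r_j^i\partial_w^iG_j(y)$, indexed by $|y|\le1$ and $|w|=1$. Its variance is at most $C$, and its $L^2$ increments are at most $C(|y-y'|/r_j+|w-w'|)$. Dudley's entropy bound shows that its expected absolute supremum is at most $C\sqrt{n(j+1)}$.

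Since $\beta\sum_j\sqrt{j+1}\le1$, Markov's inequality provides an event $\mathcal G_1$ on which $\Xi$, as a function of $(y,x/m)$, has value, gradient, and Hessian operator norm at most $C$ on $\{q\le1\}$. This proves (a).

For (b), assume also that $\|B\|_{\rm op}\le2$ and $|\Pi v|\ge\sqrt n/2$. These conditions hold with probability tending to one. Then $a\le3\sqrt{1+|x|^2}$ at $y=Bx$, so $b-a\ge1$ for $|x|\ge9m$. The first formula for $\Phi$ therefore defines $f$ everywhere. The Hessian of $b+\psi(a-b)$ is
$$(1-\psi')\nabla^2b+\psi'\nabla^2a+\psi''\,\nabla(a-b)\nabla(a-b)^T,$$
which lies between $0$ and $CI_n$.

Use the norm $\|x\|^2=q(Bx,x)$. On its unit ball, $b+\psi(a-b)=a$, and the Hessian form of $a$ is at least $\|\cdot\|^2/3$. The perturbation $\theta\chi\Xi$ is supported in this ball, and its first two derivatives are at most $C\theta$ in this norm. For small $\theta$, the function $f$ is therefore convex with an $L_0$-Lipschitz gradient, and it is $\frac14$-strongly convex in $\|\cdot\|$ on the ball. Its gradient at $0$ has dual norm at most $C\theta$, so $\|x^*\|\le1/4$ and $|x^*|\le m$.

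Near $x^*$ we have $\chi=1$, and the fields $G_j(Bx)$ are constant along $\ker B$. Stationarity along $\ker B$ gives
$$\Pi x^*/m=-\theta\,a(Bx^*,x^*)\,\Pi v/\sqrt n,$$
a vector of length at least $\theta/2$. Choose $\epsilon_0$ with $\sqrt{8\epsilon_0}=\theta/20$. Strong convexity on the ball and global convexity give $|\hat x-x^*|/m\le\|\hat x-x^*\|\le\theta/20$. The angle between $-\Pi\hat x$ and $\Pi v$ is thus at most $\arcsin(0.1)$. ∎

### 5.2 Noise and Information

Assume for now that the noise density is smooth and log-concave. We measure the cost of a precision $s$ by
$$\Psi(s)=\min\{s^2,s,n^2\}.$$
Note that $\Psi(As)\le A^2\Psi(s)$ for $A\ge1$, and that $W\mapsto\Psi(\sqrt W)$ is concave.

**Lemma 5.2.** For every $t>0$, $\mathbb E\Psi(t\bar\lambda(\omega))\le CH(t)\log n$.

*Proof.* Since $\bar\lambda(\omega)\le e^{|Z|}\lambda(\xi)$, it suffices to bound $\mathbb E\Psi(t\lambda(\xi))$. We integrate over $u=F(\xi)\le1/2$, where $I(u)/u\le\lambda\le2I(u)/u$. The other half follows by reflection.

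Let $u_0$ be the supremum of the $u\le1/2$ with $tI(u)\ge u$, or zero if there are none. Then $u_0\le g(t)$. For $u>u_0$ we have $t\lambda\le2$, so this range contributes at most $2g(t)$.

Now let $u<u_0$. If $u_0<1/2$, then $tI(u)\le2tI(u_0)=2u_0$. If $u_0=1/2$, then $tI(u)\le t/\sigma$. In both cases $t\lambda\le w/u$ with $w=4u_0\max\{1,t/\sigma\}$. This range contributes at most
$$\int_0^{u_0}\min\{w/u,n^2\}\,du\le w(1+2\log n).$$
The claim follows from (4.1). ∎

Fix a method that evaluates $f$ at $x_1,\dots,x_N$ and observes $Y_t=f(x_t)+\xi_t$. Put $x_0=0$. Give each $\xi_t$ its label $\omega_t$ from Lemma 2.3, using independent normals. Let $\mathcal T$ consist of the method's random seed and all triples $(x_t,Y_t,\omega_t)$. The likelihood of $\mathcal T$ is proportional to
$$\exp\Big(-\sum_tV_{\omega_t}(Y_t-f(x_t))\Big).\tag{5.1}$$
Set $\Lambda_t=\bar\lambda(\omega_t)/\sqrt n$. For a sufficiently small universal $c_0$, we impose the budget
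$$N\le e^n,\qquad N\,\mathbb E\Psi(\Lambda_1)\le\frac{c_0nm^2}{\log^4n}.\tag{5.2}$$

We first show that the method finds few directions close to $\ker B$.

**Lemma 5.3.** Under (5.2), there are a universal $C_1$ and a subspace $S$, determined by $(B,\mathcal T)$, such that $\mathbb P(\dim S\le n/100)\ge0.99$ and
$$\operatorname{dist}(x_t-x_s,S)\le C_1|B(x_t-x_s)|\qquad(0\le s,t\le N).\tag{5.3}$$

*Proof.* Let $S_0$ be the span of the $x_t$ with $\Lambda_t>m^2$. By (5.2), $\mathbb E\dim S_0\le c_0n$. Starting from $S_0$, repeatedly adjoin the first difference $x_t-x_s$ that violates (5.3), until none remains. This defines $S$.

Condition on a value of $\Theta$ in $\mathcal G_1$. Let $\pi$ be the law of $\Gamma|_{S_0^\perp}$ given $\mathcal T$ and $\Gamma|_{S_0}$, and let $\pi_0$ be the standard Gaussian law on the same space. The factors of (5.1) with $\Lambda_t>m^2$ are constant under this conditioning. Hence $\nabla\log(d\pi/d\pi_0)$ is an orthogonal projection of
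$$\sum_t\mathbf 1\{\Lambda_t\le m^2\}\,V_{\omega_t}'(\xi_t)\,n^{-1/2}\,\nabla_y\Phi(Bx_t,x_t)\,x_t^T.$$
Given $\Theta$ and $\Gamma$, the summands are martingale differences by Lemma 2.3. The Gaussian logarithmic Sobolev inequality states that $\mathrm{KL}(\pi\|\pi_0)\le\frac12\mathbb E_\pi|\nabla\log(d\pi/d\pi_0)|^2$. With Lemmas 2.3 and 5.1(a), it gives
$$\mathbb E\,\mathrm{KL}(\pi\|\pi_0)\le CNm^2\,\mathbb E[\Lambda_1^2\mathbf 1\{\Lambda_1\le m^2\}]\le CNm^4\,\mathbb E\Psi(\Lambda_1)\le Cc_0n^2.$$
The last step uses $m^6\le n$.

Let $k=\lceil n/200\rceil$, and fix a sequence of differences $w_1,\dots,w_k$. Let $\Delta_i$ be the distance of $w_i$ from $S_0+\operatorname{span}(w_1,\dots,w_{i-1})$. Under $\pi_0$, and given $B$ on this subspace, $Bw_i$ is Gaussian with covariance $\Delta_i^2I_d/n$. Bounding its density shows that $|Bw_i|<\Delta_i/C_1$ has probability at most $(C/C_1)^d$. Choose $C_1$ so that this is at most $e^{-4n}$.

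There are at most $e^{3nk}$ sequences. The event $\mathcal A$ that at least $k$ differences are adjoined therefore has $\pi_0(\mathcal A)\le e^{-nk}$. Data processing gives
$$\pi(\mathcal A)\le\frac{\mathrm{KL}(\pi\|\pi_0)+\log2}{nk}.$$
Thus $\mathbb P(\dim S>n/100)\le0.001+200c_0+Cc_0+C/n^2\le0.01$. ∎

The next lemma shows that the ripples can imitate any Lipschitz signal at a cost governed by $\Psi$. Its rank argument is in the spirit of Vybíral's variant of the Schur product theorem [13].

**Lemma 5.4.** Let finitely many $y_t\in\mathbb R^d$ and $\phi_t\in\mathbb R^{n'}$ satisfy $|\phi_t|\le1$ and $|\phi_t-\phi_s|\le|y_t-y_s|$. Let $W_t\ge0$ satisfy $\Sigma:=\sum_t\Psi(\sqrt{W_t})<n^2$. Then there are $O_j^l\in\mathcal H$, for $0\le j\le J$ and $1\le l\le n'$, such that the maps $\hat\phi_j(y)=(\langle O_j^l,k_{j,y}\otimes k_{j,y}\rangle)_l$ satisfy
$$\sum_{j,l}\frac{\|O_j^l\|_{\mathcal H}^2}{r_j^4}+\sum_tW_t\Big|\phi_t-\sum_j\hat\phi_j(y_t)\Big|^2\le C\,\Sigma\log n.$$

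*Proof.* Let $X_j=\{t:W_t>r_j^{-4}\}$. These sets decrease with $j$, $|X_0|<n^2$, and $X_J$ is empty. If $X_0$ is empty, take all operators to be zero. Otherwise define $\phi(z)=\phi_t$, where $y_t$ is a point nearest to $z$ among those with $t\in X_0$.

Let $Z\sim\mathcal N(0,I_d)$, and write $T_r\phi(y)=\mathbb E\phi(y+rZ)$. The point $y_t+rZ$ is at least as close to $y_s$ as to $y_t$ with probability at most $\exp(-|y_s-y_t|^2/(8r^2))$. Hence, for $t\in X_0$,
$$\mathbb P(|\phi(y_t+rZ)-\phi_t|>w)\le n^2e^{-w^2/(8r^2)}.$$
It follows that $\phi(y_t+rZ)-\phi_t$ has $L^{\log n}$ norm at most $Cr\sqrt{\log n}$.

Put $a_0=\phi$ and $a_j=\phi-T_{\sqrt3r_j}\phi$ for $j\ge1$. Then $\sum_{j\le i}T_{r_j}a_j=T_{r_i}\phi$. For a suitable $A=C\sqrt{\log n}$ and all $t\in X_0$, Jensen's inequality gives
$$|T_{r_j}\phi(y_t)-\phi_t|\le Ar_j,\qquad\|a_j(y_t+r_jZ)\|_{L^{\log n}}\le Ar_j/e.$$
The truncation $\tilde a_j=a_j\mathbf 1\{|a_j|\le Ar_j\}$ therefore satisfies $|T_{r_j}(a_j-\tilde a_j)(y_t)|\le Ar_j/n$.

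Let $P_j$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto $\operatorname{span}\{k_{j,y_t}:t\in X_j\}$. Set $O_j^l=P_j\tilde a_j^lP_j$, where the $l$th coordinate $\tilde a_j^l$ acts by multiplication. Summing over an orthonormal basis of the range of $P_j$ gives
$$\sum_l\|O_j^l\|_{\mathcal H}^2\le|X_j|A^2r_j^2.$$
The first sum in the lemma is thus at most $A^2\sum_j|X_j|r_j^{-2}\le2A^2\Sigma$.

For the second sum, note that $\hat\phi_j(y)=\int\tilde a_j\,(P_jk_{j,y})^2$. This has norm at most $Ar_j$ for every $y$, and at $y_t$ with $t\in X_j$ it equals $T_{r_j}\tilde a_j(y_t)$.

If $t\in X_i\setminus X_{i+1}$, the residual is at most
$$Ar_i+2A/n+\sum_{j>i}Ar_j\le CAr_i,$$
and $W_tr_i^2\le4\sqrt{W_t}$. If $t\notin X_0$, the residual is at most $1+2A$, and $W_t\le1$. In both cases the term is at most $CA^2\Psi(\sqrt{W_t})$. ∎

### 5.3 Complexity Analysis

We use the following form of the Cramér–Rao inequality. If $X$ has a smooth density $e^{-U}$ on a Euclidean space and $\langle w,\zeta\rangle=1$, then
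$$\operatorname{Var}\langle w,X\rangle\ge1\big/\mathbb E(\partial_\zeta^2U)_+.\tag{5.4}$$
To see this, integrate by parts with a compactly supported cutoff $0\le\vartheta\le1$:
$$\mathbb E[\vartheta^2(\partial_\zeta U)^2]=\mathbb E[\vartheta^2\partial_\zeta^2U]+2\mathbb E[\vartheta\,\partial_\zeta\vartheta\,\partial_\zeta U].$$
Apply Cauchy–Schwarz to the last term, and let $\vartheta\uparrow1$ with $\sup|\partial_\zeta\vartheta|\to0$. This gives $\mathbb E(\partial_\zeta U)^2\le\mathbb E(\partial_\zeta^2U)_+$, and the usual Cramér–Rao inequality yields (5.4).

**Theorem 5.5.** There are universal $c,C>0$ such that, for every log-concave noise law and all $n,\kappa\ge C$,
$$N^*\ge\min\left\{e^n,\ \frac{c\,n\min\{\kappa,n^{1/3}\}}{H(\tau)\log^5n}\right\}.$$

*Proof.* We first show that, for smooth noise satisfying (5.2), no method reaches accuracy $\epsilon_0$ on all of $\mathcal F(L_0,m)$ with probability $0.745$.

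Define
$$W_t=n^{-1}\mathbb E[V_{\omega_t}''(\xi_t)_+\mid B,\mathcal T].$$
Lemma 2.3 gives $\mathbb E[W_t\mid\omega_t]\le C\Lambda_t^2$. By concavity, $\mathbb E\Psi(\sqrt{W_t})\le C\,\mathbb E\Psi(\Lambda_t)$. Markov's inequality and Lemma 5.3 show that, with probability at least $0.98$,
$$\sum_t\Psi(\sqrt{W_t})\le\frac{Cc_0nm^2}{\log^4n}<n^2,\qquad n':=\dim S^\perp\ge0.99n.$$
Fix such a value of $(B,\mathcal T)$.

Put $y_t=Bx_t$ and $\chi_t=\chi(q(y_t,x_t))$. Then $f(x_t)$ is a known number plus $\langle\eta_t,\Theta\rangle$, where
$$\eta_t=\frac{\theta\chi_t}{\sqrt n}\Big(\frac{x_t}m,\ \big(\beta r_j^2\,k_{j,y_t}\otimes k_{j,y_t}\big)_{j}\Big).$$
Let $e_1,\dots,e_{n'}$ be an orthonormal basis of $S^\perp$, and put $\phi_t=(\langle e_l,x_t\rangle/C_1)_l$. When $\chi_t>0$ we have $|y_t|\le1$, so by (5.3) Lemma 5.4 applies to these indices. With the resulting operators, define
$$\zeta^l=\Big(e_l,\ \Big(-\frac{C_1O_j^l}{m\beta r_j^2}\Big)_j\Big).$$
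Moving $\Theta$ along $\zeta^l$ changes $v$, while the ripples nearly cancel the effect on the observed values:
$$\langle\eta_t,\zeta^l\rangle=\frac{C_1\theta\chi_t}{m\sqrt n}\Big(\phi_t-\sum_j\hat\phi_j(y_t)\Big)_l.$$

Project $\Theta$ onto the finite-dimensional space spanned by the $v$-coordinates, the $\eta_t$, and the $\zeta^l$. By (5.1), the posterior density of this projection is $e^{-U}$ with
$$U=\tfrac12|\Theta|^2+\sum_tV_{\omega_t}(Y_t-f(x_t))+\text{const}.$$
The vectors $\eta_t$ and $\zeta^l$ are fixed under the conditioning. By Lemma 5.4 and $\beta^{-2}\le C\log^3n$,
$$\sum_l\mathbb E[(\partial_{\zeta^l}^2U)_+\mid B,\mathcal T]\le\sum_l\Big(|\zeta^l|^2+n\sum_tW_t\langle\eta_t,\zeta^l\rangle^2\Big)\le n'+Cc_0n\le n'+\frac n{100}.$$
Inequality (5.4) and Cauchy–Schwarz now give
$$\operatorname{tr}\operatorname{Cov}(v\mid B,\mathcal T)\ge\frac{n'^2}{n'+n/100}\ge0.98n.$$
Averaging over $(B,\mathcal T)$, we obtain $\mathbb E|\mathbb E[v\mid B,\mathcal T]|^2\le0.04n$. Every $(B,\mathcal T)$-measurable vector $\hat u$ with $|\hat u|\le1$ therefore satisfies
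$$\mathbb E\langle\hat u,v\rangle\le0.2\sqrt n.\tag{5.5}$$

Suppose that the method succeeds with probability $0.745$. Take $\hat u=-\Pi\hat x/|\Pi\hat x|$, or zero if $\Pi\hat x=0$. By Lemma 5.1(b), $\langle\hat u,v\rangle\ge0.99|\Pi v|$ with probability at least $0.74$, and always $\langle\hat u,v\rangle\ge-|\Pi v|$. Since $\mathbb E\big||\Pi v|-\sqrt{n/2}\big|\le C$,
$$\mathbb E\langle\hat u,v\rangle\ge(0.99\cdot0.74-0.26)\sqrt{n/2}-C\ge0.33\sqrt n-C.$$
This contradicts (5.5).

For general parameters, take $m^2=\min\{\kappa\epsilon_0/L_0,n^{1/3}\}\ge1$. If $f\in\mathcal F(L_0,m)$, then $x\mapsto(\epsilon/\epsilon_0)f(mx/R)$ belongs to $\mathcal F(L,R)$. Evaluating it is equivalent to evaluating $f$ with noise $\epsilon_0\xi/\epsilon$. For this rescaled noise, $\Lambda_t=\tau\bar\lambda(\omega_t)/\epsilon_0$, where $\bar\lambda$ refers to the original law. By Lemma 5.2, condition (5.2) holds whenever $N$ is at most the bound in the theorem.

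Finally, if $p$ is not smooth, convolve it with a Gaussian so narrow that the law of $N$ noise variables changes by at most $0.005$ in total variation. This does not increase $H(\tau)$, and a success probability of $3/4$ remains at least $0.745$. ∎

**Remark.** If $\kappa\le n^{1/3}$ and $\epsilon\ge e^{-n/4}\sigma$, then (4.1) shows that the term $e^n$ is inactive. This proves the lower bound in (1.1).

## 6 Illustrative Examples

Table 6.1 evaluates (1.1) for $\epsilon\le\sigma\sqrt n$. The first and last rows follow by computing $h$ directly. In the middle row, $\lambda$ is comparable to the reciprocal of the distance to the nearest endpoint, and (4.1) applies; the constants there depend on $\alpha$.

**Table 6.1.** Cost of QUARS. Each entry is optimal up to $\log^5n$ in the range of (1.1).

| Noise density | Order of $h(t)$ for $t\le\sigma$ | Order of evaluations |
|---|---|---|
| Gaussian or Laplace | $(t/\sigma)^2$ | $n^2\sigma^2LR^2/\epsilon^3$ |
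| $\propto(1-s^2/w^2)^{\alpha-1}$ on $[-w,w]$, $1<\alpha<2$ | $(t/\sigma)^\alpha$ | $n^{1+\alpha/2}\sigma^\alpha LR^2/\epsilon^{1+\alpha}$ |
| Uniform or centered exponential | $t/\sigma$ | $n^{3/2}\sigma LR^2/\epsilon^2$ |

The bounds also determine the noise tolerance at the budget of STARS. By Theorem 4.5, $O(n\kappa)$ evaluations suffice for every noise law with $\sigma\le\epsilon/\sqrt n$. Conversely, since $H(\tau)\le\tau/\sigma$, in the range of (1.1) no method with that budget tolerates $\sigma>C\epsilon\log^5n/\sqrt n$ for any log-concave law.

We have not proved optimality for $\kappa>n^{1/3}$, for $\sigma<\epsilon/\sqrt{n\kappa}$, or for laws that are not log-concave, and we have not treated multiplicative noise. For Gaussian or worst-case noise of unit size, the lower bounds of [7, 9] have no logarithmic loss and extend to $\kappa\le\sqrt n$. Whether the same holds for every log-concave law remains open.
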